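\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\inprob}{\overset{p}{\to}}
\newcommand{\Qv}[1]{Q^{(#1)}_{\mathrm{valid}}}

\title{The Exact Threshold for Cross Validation Based\\ Model Selection in GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rival structural models are often estimated by the generalized method of moments (GMM). Cross-validation (CV) is known to select the correct one when the dimensions are fixed and the rival is globally misspecified, but so does a comparison of in-sample fit. We ask how small the rival's misspecification $\Delta$ may be. For nonlinear models, we prove that CV with a jackknifed criterion remains consistent when $\Delta$ vanishes, the dimensions grow, and the correct model is not identified. For homoskedastic IV regressions with $p$ coefficients, $q$ instruments and $T$ observations, where $1\ll p\ll q\ll T$, we find the exact worst-case thresholds. In units of $\sqrt{pq}/T$, leave-$k$-out $r$-fold CV needs $\Delta$ above $r/(r-k)$, in-sample comparison needs $\Delta$ above $2$, and no rule is consistent below $1$. Hence CV with enough folds succeeds at every level above the limit for all rules, and it halves the misspecification required by in-sample comparison.
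\end{abstract}

\section{INTRODUCTION}

Economists often entertain several structural models of the same data, each summarized by moment conditions and estimated by the generalized method of moments (GMM). The usual way to choose among them is to compare the minimized criteria, either directly (Rivers and Vuong, 2002; Hall and Pelletier, 2011) or after a penalty for the numbers of parameters and moments (Andrews, 1999; Andrews and Lu, 2001). Such comparisons can reward over-fitting. Komiyama and Shimao (2018) therefore proposed $(k,r)$-cross-validation (CV), which estimates each model on $r-k$ of $r$ folds and scores it on the others. Their main theorem says that CV selects the correct model with probability tending to one. It assumes fixed dimensions, a rank condition, and a globally misspecified rival.

Under these assumptions over-fitting disappears in the limit, and in-sample comparison is consistent too. The methods can differ only when the rival's smallest population criterion, which we call $\Delta$, is comparable to the estimation noise. For that case, Assumption 2 of Komiyama and Shimao (2018) postulates the desired ordering of the scores without deriving it. Later papers that cross-validate a GMM criterion, such as Caner and Kock (2018) and Bakhitov (2026), leave its theory open.

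Neighboring results do not settle the question. Shao (1993) and Yang (2007) study CV for regression losses. Duarte et al.\ (2024) analyze the Rivers--Vuong test under weak instruments in fixed dimension, and Chao et al.\ (2014) give an overidentification test that is valid with many instruments. With $q$ moments, $T$ observations and no parameter to estimate, the smallest detectable $\Delta$ is of order $\sqrt q/T$ (Baraud, 2002; Blanchard and Fermanian, 2021). We know of no earlier result that locates the selection threshold when many poorly identified parameters have to be estimated.

We first extend the consistency theorem for general moment models. We delete the own-observation terms from the criterion, as in the jackknife GMM of Newey and Windmeijer (2009). The resulting CV is consistent in the original setting, without the rank condition. For independent data and a sub-Gaussian, Lipschitz correct model with $p$ parameters, it is also consistent when $T\Delta$ is of larger order than $\sqrt{pq}+\min(q,p\log T)$. The rival's parameter space is arbitrary. In fixed dimension the condition is $T\Delta\to\infty$, which covers local misspecification.

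Our main results give the exact constants in homoskedastic instrumental variable (IV) regression, with no assumption on how strongly the correct model is identified. For two models with $p$ coefficients and $q$ instruments, the worst-case thresholds are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Selection rule & Threshold for $T\Delta/\sqrt{pq}$\\
\hline
In-sample comparison, with or without AIC or BIC penalty & $2$\\
$(k,r)$-CV & $r/(r-k)$\\
Best possible & $1$\\
\hline
\end{tabular}
\end{center}
The reason is an asymmetry. Noise can lower the minimized in-sample criterion by $2\sqrt{pq}/T$. We show that it raises the correct model's population criterion, evaluated at the estimate, by at most half that amount.

The proofs use several known ideas. The eigenvalue formula in Lemma \ref{lem:edge} comes from free probability (Lehner, 1999; Capitaine et al., 2011), and the transition behind it is of the type found by Baik et al.\ (2005). We prove the version that we need. Studying an eigenvector by perturbing such a formula is a device used by Bandeira et al.\ (2024). We treat non-Gaussian errors by Lindeberg replacement, as in Chatterjee (2006). The lower bound adapts the likelihood ratio analysis of spiked covariance models (Onatski et al., 2013; Perry et al., 2018).

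Section 2 defines the procedure and treats general moment models. Section 3 proves consistency down to the threshold in IV regression. Section 4 shows that all three thresholds are exact, and Section 5 concludes.

\section{CROSS-VALIDATION UNDER VANISHING MISSPECIFICATION}

\subsection{Setup}

We observe $v_1,\dots,v_T$. Model $\mathcal M_i$, $i=1,2$, has a parameter set $\Theta^{(i)}$, a moment function $f^{(i)}(v,\theta)\in\R^{q_i}$ and a positive definite weight $W^{(i)}(\theta)$. Put
\[
g^{(i)}(\theta)=\frac1T\sum_{t=1}^T\E f^{(i)}(v_t,\theta),\qquad
Q_0^{(i)}(\theta)=g^{(i)}(\theta)'W^{(i)}(\theta)g^{(i)}(\theta).
\]
We label the models so that $\mathcal M_1$ is correct, meaning that $g^{(1)}(\theta_0)=0$ for at least one $\theta_0$. The misspecification of the rival is
\[
\Delta=\inf_{\theta\in\Theta^{(2)}}Q_0^{(2)}(\theta).
\]
The models and the distribution may change with $T$, and limits are taken as $T\to\infty$. We drop the index $i$ when discussing one model. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_m$ for the $L^m$ norm, and we set $\|X\|_{\psi_2}=\sup_{m\ge1}m^{-1/2}\|X\|_m$. Constants $c,C$ do not depend on $T$.

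\subsection{Cross-validation}

Fix integers $1\le k<r$. Cut $\{1,\dots,T\}$ into $r$ consecutive folds whose sizes differ by at most one. For a union $A$ of folds, with $n=|A|$, define
\begin{equation}\label{eq:crit}
Q_A(\theta)=\frac1{n^2}\sum_{s,t\in A,\ s\ne t}f(v_s,\theta)'W_A(\theta)f(v_t,\theta),
\end{equation}
where $W_A$ is $W$ or an estimate of it. Including the terms with $s=t$ would give the ordinary GMM criterion.

For a set $S$ of $r-k$ folds, let $\mathcal N_S$ be their union and $\mathcal N_{\setminus S}$ its complement. Let $\hat\theta_S^{(i)}$ minimize $Q^{(i)}_{\mathcal N_S}$. Then $(k,r)$-CV selects the model with the smaller score
\[
\Qv{i}=\binom rk^{-1}\sum_S Q^{(i)}_{\mathcal N_{\setminus S}}\bigl(\hat\theta^{(i)}_S\bigr).
\]
In Theorems \ref{thm:general} and \ref{thm:iv}, $\hat\theta_S^{(2)}$ may be replaced by any $\Theta^{(2)}$-valued function of the training data. Both theorems extend to a fixed number of rivals by pairwise comparison.

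\subsection{Consistency in General Moment Models}

\begin{definition}
A rule is consistent along a sequence of models and distributions if it selects $\mathcal M_1$ with probability tending to one.
\end{definition}

The first assumption is the setting of Komiyama and Shimao (2018) without identification. The second lets the models grow.

\begin{assumption}[fixed models]\label{a:fixed}
The models do not depend on $T$, and $\{v_t\}$ is a fixed stationary ergodic process. For each model, $\Theta$ is compact, $f$ and $W$ are continuous in $\theta$, $\E\sup_\theta\|f(v_t,\theta)\|<\infty$, and $\sup_\theta\|W_A(\theta)-W(\theta)\|\inprob0$ for every union $A$ of folds.
\end{assumption}

\begin{assumption}[growing models]\label{a:growing}
For each $T$ the observations are i.i.d. The weights are known and absorbed into $f$, so that $W_A=W=I$. For a constant $\sigma$, all unit vectors $u$ and all parameters $\theta,\vartheta$:
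\begin{enumerate}
\item[(i)] $\operatorname{Var}(u'f^{(i)}(v_t,\theta))\le\sigma^2$ for $i=1,2$;
\item[(ii)] $\Theta^{(1)}$ is a compact subset of the unit ball of $\R^{p_1}$, where $1\le p_1\le q_1$, the function $f^{(1)}$ is continuous in $\theta$, and
\[
\|u'f^{(1)}(v_t,\theta)\|_{\psi_2}\le\sigma,\qquad
\|u'\{f^{(1)}(v_t,\theta)-f^{(1)}(v_t,\vartheta)\}\|_{\psi_2}\le\sigma\|\theta-\vartheta\|.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:general}
$(k,r)$-CV is consistent in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption \ref{a:fixed} holds and $\Delta>0$.
\item[(b)] Assumption \ref{a:growing} holds and $\Delta/\rho_T\to\infty$, where
\[
\rho_T=\frac{\sqrt{p_1q_1}+\min(q_1,p_1\log T)+\sqrt{q_2}}{T}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[why the own terms are deleted]
Part (b) is false for the ordinary criterion. Take $v_t\sim N(0,I_q)$, $f^{(1)}=v_t$ and $f^{(2)}=\mu+v_t/2$, with $\Delta=\|\mu\|^2=q/(8T)$. For the ordinary scores, Minkowski's inequality gives $(\Qv2)^{1/2}\le\|\mu\|+(\Qv1)^{1/2}/2$. The wrong model thus wins whenever $\Qv1>q/(2T)$. By convexity, $\Qv1\ge\|\sum_tc_tv_t\|^2$ for constants with $\sum_tc_t=1$, and hence $\sum_tc_t^2\ge1/T$. The wrong model therefore wins with probability at least $\Prob(\chi^2_q>q/2)\ge1-8/q$. Yet $\Delta/\rho_T\to\infty$ if $q/\log T\to\infty$.
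\end{remark}

\subsection*{Proof of Theorem \ref{thm:general}}

We use two standard facts (Vershynin, 2018). Independent centered variables satisfy $\|\sum X_t\|_{\psi_2}^2\le C\sum\|X_t\|_{\psi_2}^2$. A random vector $X\in\R^q$ with $\|u'X\|_{\psi_2}\le b$ for all unit $u$ satisfies $\bigl\|\,\|X\|\,\bigr\|_m\le Cb\sqrt{q+m}$; this follows by taking $L^{q+m}$ norms over a $1/2$-net of the sphere with at most $5^q$ points. We also need a standard chaining bound.

\begin{lemma}[chaining]\label{lem:chain}
Let $X$ be a process with continuous paths on a compact subset of the ball of radius $2$ in $\R^d$. Suppose that $\|X(x)\|_m\le a(m)$ and $\|X(x)-X(y)\|_m\le La(m)\|x-y\|$ for all $m\ge1$, where $L\ge1$ and $a(jm)\le ja(m)$ for positive integers $j$. Then $\E\sup|X|\le Ca(d\log(eL))$.
\end{lemma}

\begin{proof}
Put $m_j=(j+1)d\log(eL)$. For $j\ge0$, the index set has a $2^{-j}/L$-net of at most $(5\cdot2^jL)^d\le e^{2m_j}$ points. The expected maximum of $e^{2m}$ variables is at most $e^2$ times their largest $L^m$ norm. Linking each point of net $j$ to a nearest point of net $j-1$ gives $\E\sup|X|\le e^2a(m_0)+e^2\sum_{j\ge1}2^{1-j}a(m_j)\le Ca(m_0)$.
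\end{proof}

Under Assumption \ref{a:growing}, let $\xi_t(\theta)=f(v_t,\theta)-g(\theta)$ and let $\bar\xi$ be its average over $A$. Then
\begin{equation}\label{eq:decomp}
Q_A=(1-n^{-1})(\|g\|^2+2g'\bar\xi)+D,\qquad D=n^{-2}\sum_{s\ne t}\xi_s'\xi_t.
\end{equation}

\begin{lemma}[training error]\label{lem:train}
Under Assumption \ref{a:growing}, $Q_0^{(1)}(\hat\theta_S^{(1)})=O_p(\rho_T)$.
\end{lemma}

\begin{proof}
Let $(a_t,b_t)$ be i.i.d.\ pairs of centered vectors whose unit linear combinations have $\psi_2$ norms at most $\alpha$ and $\beta$ respectively. The sum $\sum_{s\ne t}a_s'b_t$ is four times the average, over subsets $J\subset A$, of $(\sum_{s\in J}a_s)'(\sum_{t\in A\setminus J}b_t)$. The two factors are independent. Conditioning on the second and using the two facts above gives
\[
\Bigl\|\sum_{s\ne t}a_s'b_t\Bigr\|_m\le Cn\alpha\beta(\sqrt{qm}+m).
\]
This applies to $D(\theta)$ and to
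\[
D(\theta)-D(\vartheta)=n^{-2}\sum_{s\ne t}\{\xi_s(\theta)-\xi_s(\vartheta)\}'\{\xi_t(\theta)+\xi_t(\vartheta)\}.
\]
Since $p\le q$, Lemma \ref{lem:chain} yields $\E\sup|D|\le C\sqrt{pq}/n$.

Next let $h=g/\max(\|g\|,n^{-1/2})$, the projection of $\sqrt n\,g$ on the unit ball. As $g$ is $\sigma$-Lipschitz, $h$ is $\sigma\sqrt n$-Lipschitz. Apply Lemma \ref{lem:chain} to $X=h'\bar\xi$ with $a(m)=C\sqrt{m/n}$ and $L=\sqrt n$. Apply it also to $(u,\theta)\mapsto u'\bar\xi(\theta)$, $\|u\|\le1$, with $d=p+q$ and $L=1$. The two bounds give $\sup X^2=O_p(\min(q,p\log T)/n)$.

Let $R=\|g(\hat\theta_S)\|^2$. From $Q_A(\hat\theta_S)\le Q_A(\theta_0)=D(\theta_0)$ and \eqref{eq:decomp},
\[
R\le2(\sqrt R+n^{-1/2})\sup|X|+4\sup|D|.
\]
Hence $R\le C(\sup X^2+n^{-1}+\sup|D|)=O_p(\rho_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(a) The argument is essentially that of Komiyama and Shimao (2018). The uniform ergodic theorem for continuous dominated functions on a compact set shows that the average of $f$ over each fold converges to $g$ uniformly, in probability. Let $b_t=\sup_\theta\|f(v_t,\theta)\|$. Since $T\Prob(b_1>\epsilon T)\to0$ for each $\epsilon>0$,
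\[
T^{-2}\sum_tb_t^2\le\bigl(T^{-1}\max_tb_t\bigr)T^{-1}\sum_tb_t\inprob0.
\]
The deleted terms are thus negligible, and $\sup_\theta|Q_A-Q_0|\inprob0$ for each $A$. It follows that $Q_0^{(1)}(\hat\theta^{(1)}_S)\inprob0$, that $\Qv1\inprob0$, and that $\Qv2\ge\Delta-o_p(1)$.

(b) For either model, condition on the training data and put $R=Q_0(\hat\theta_S)$. In \eqref{eq:decomp} for the validation set, $g'\bar\xi$ and $D$ are centered, with variances at most $\sigma^2R/n$ and $2\sigma^4q/n^2$. Therefore
\[
Q_{\mathcal N_{\setminus S}}(\hat\theta_S)=(1-n^{-1})R+O_p(1)\bigl(\sqrt{R/T}+\sqrt q/T\bigr).
\]
For $\mathcal M_1$ this is $O_p(\rho_T)=o_p(\Delta)$ by Lemma \ref{lem:train}. For $\mathcal M_2$ we have $R\ge\Delta$, so it is at least $(1-o_p(1))\Delta$. Averaging over the finitely many splits completes the proof.
\end{proof}

\section{THE THRESHOLD IN LINEAR MODELS}

\subsection{Model}

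Each model now regresses an outcome $y_t$ on endogenous variables $x_t\in\R^{p-1}$, using nonrandom instruments $z_t\in\R^q$. Random instruments are handled by conditioning. The variables and dimensions may differ between the models. Write $Y_t=(y_t,x_t')'$, with reduced form
\[
Y_t=\Pi'z_t+e_t,\qquad \E e_t=0,\qquad \E e_te_t'=\Omega\succ0.
\]
Both $\Pi$ and $\Omega$ are unknown. The moment function is $f(v_t,\theta)=z_tY_t'\theta$, with $\theta$ on the unit sphere. A slope vector $\beta$ corresponds to $\theta\propto(1,-\beta')'$.

Let $\Sigma=T^{-1}\sum_tz_tz_t'$. We use the continuously updated weight $W(\theta)=(\theta'\Omega\theta\,\Sigma)^{-1}$ (Hansen et al., 1996), so that
\[
Q_0(\theta)=\frac{\theta'\Pi'\Sigma\Pi\theta}{\theta'\Omega\theta}.
\]
Thus $\Delta$ is the smallest ratio of explained to unexplained variation when the rival's structural residual is regressed on its instruments. It does not depend on the units of measurement. The correct model satisfies $\Pi\theta_0=0$, and its other singular values are unrestricted.

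Let $Y_A$ and $Z_A$ stack the observations in $A$. Let $P=P_A$ be the projection on the column space of $Z_A$, and put $P^\circ=P-\diag P$. Replacing $\Sigma$ and $\Omega$ by their usual estimates on $A$ turns \eqref{eq:crit} into
\begin{equation}\label{eq:ivcrit}
Q_A(\theta)=\frac{\theta'Y_A'P^\circ Y_A\theta}{n\,\theta'\hat\Omega\theta},\qquad
\hat\Omega=\frac{Y_A'(I-P)Y_A}{n-q}.
\end{equation}
Training is a generalized eigenvalue problem, and the estimator is a variant of the jackknife LIML of Hausman et al.\ (2012). Any convention may be used when a denominator vanishes.

\subsection{Consistency down to the Threshold}

\begin{assumption}[errors]\label{a:err}
The observations are independent. For a constant $\kappa\ge3$, each model satisfies $\E(u'e_t)^4\le\kappa(u'\Omega u)^2$ for all $u$ and $t$.
\end{assumption}

\begin{assumption}[balanced folds]\label{a:design}
For each model and each fold $F$, the matrix $Z_F$ has full column rank, the diagonal entries of $P_F$ are at most $\ell$, and
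\[
(1-\epsilon_T)\Pi'\Sigma\Pi\preceq|F|^{-1}\Pi'Z_F'Z_F\Pi\preceq(1+\epsilon_T)\Pi'\Sigma\Pi.
\]
Here $\ell$ and $\epsilon_T$ may depend on the model and tend to zero.
\end{assumption}

Both bounds pass to unions of folds. In particular $q=\tr P_A\le n\ell$, so $q/T\to0$.

\begin{assumption}[dimensions of the correct model]\label{a:dim}
For $\mathcal M_1$, we have $p\to\infty$ and $p/q\to0$. Either its errors are Gaussian or $\ell p^3(\log p)^4/q\to0$.
\end{assumption}

When $\ell$ is of order $q/T$, the last condition reads $p^3(\log p)^4=o(T)$.

\begin{theorem}\label{thm:iv}
Let Assumptions \ref{a:err}--\ref{a:dim} hold and let $q_2=o(p_1q_1)$. Then $(k,r)$-CV is consistent whenever
\[
\liminf_{T\to\infty}\frac{T\Delta}{\sqrt{p_1q_1}}>\frac r{r-k}.
\]
\end{theorem}

The rival's number of regressors does not enter the condition.

\subsection*{Proof of Theorem \ref{thm:iv}}

We use two published results. Call a vector or matrix standard Gaussian if its entries are independent $N(0,1)$ variables. The Hanson--Wright inequality (Vershynin, 2018, Theorem 6.2.1) states that, for a standard Gaussian vector $\mathsf g$ and a symmetric matrix $B$,
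\begin{equation}\label{eq:hw}
\Prob(|\mathsf g'B\mathsf g-\tr B|>x)\le2\exp\{-c\min(x^2/\|B\|_F^2,\ x/\|B\|)\}.
\end{equation}
For a standard Gaussian matrix $G$ with $p$ columns, a union bound over a $1/4$-net of at most $9^p$ unit vectors then gives
\begin{equation}\label{eq:net}
\|G'BG-(\tr B)I\|=O_p(\sqrt p\,\|B\|_F+p\|B\|).
\end{equation}
Gordon's min--max theorem (Gordon, 1988; in the form of Thrampoulidis et al., 2015) states the following. For independent standard Gaussian $G\in\R^{q\times p}$, $\mathsf g\in\R^q$ and $\mathsf h\in\R^p$, any continuous $\psi$ and any real $x$,
\begin{equation}\label{eq:gordon}
\Prob\Bigl(\min_{\|u\|=1}\{\|Gu\|+\psi(u)\}<x\Bigr)\le
2\Prob\Bigl(\|\mathsf g\|+\min_{\|u\|=1}\{\mathsf h'u+\psi(u)\}\le x\Bigr).
\end{equation}

The criteria are unchanged by rescaling $\theta$. Replacing $Y_t$ by $\Omega^{-1/2}Y_t$, we may therefore take $\Omega=I$ throughout the proof.

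\begin{lemma}[validation]\label{lem:valid}
Let $\tau=\sqrt{p_1q_1}/T$. For either model and every split,
\[
Q_{\mathcal N_{\setminus S}}(\hat\theta_S)=(1+o_p(1))Q_0(\hat\theta_S)+o_p(\tau).
\]
\end{lemma}

\begin{proof}
Condition on the training data and put $R=Q_0(\hat\theta_S)$. On the validation set $A$, write $Y_A\hat\theta_S=\mu+\varepsilon$ with $\mu=Z_A\Pi\hat\theta_S$. The entries of $\varepsilon$ are independent and standardized, with fourth moments at most $\kappa$. Since $P\mu=\mu$,
\[
\mu'P^\circ\mu=\sum_t(1-P_{tt})\mu_t^2=(1+o(1))nR.
\]
The centered terms $\mu'P^\circ\varepsilon$ and $\varepsilon'P^\circ\varepsilon$ have variances at most $\|\mu\|^2$ and $2q$. The variance estimate $\varepsilon'(I-P)\varepsilon/(n-q)$ has mean $1$ and variance at most $(\kappa+2)/(n-q)$. The score is thus $(1+o_p(1))R+O_p(1)(\sqrt{R/T}+\sqrt q/T)$. Finally, $\sqrt q/T=o(\tau)$ for both models, and $\sqrt{R/T}\le(R+\tau)/\sqrt{T\tau}$ with $T\tau\to\infty$.
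\end{proof}

The remaining lemmas concern a model that meets the conditions of Assumption \ref{a:dim}, and a union $A$ of folds. Only Lemma \ref{lem:risk} uses correctness of the model. Let $E$ be the $n\times p$ matrix of errors on $A$, and put
\[
\Gamma=\frac{n\,\Pi'\Sigma\Pi}{\sqrt{pq}},\qquad
N=\frac{E'P^\circ E}{\sqrt{pq}},\qquad
H=\frac{Y_A'P^\circ Y_A}{\sqrt{pq}}.
\]
For a symmetric $p\times p$ matrix $B$, define
\[
\Lambda(B)=\max_{\omega<\lmin(B)}\Bigl\{\omega-\frac1p\tr(B-\omega I)^{-1}\Bigr\}.
\]
The expression in braces tends to $-\infty$ at both ends of its domain. The maximum is therefore attained, at a point where
\begin{equation}\label{eq:foc}
p^{-1}\tr(B-\omega I)^{-2}=1.
\end{equation}
Clearly $\Lambda(B)\le\lmin(B)$, and the choice $\omega=\lmin(B)-1$ shows that $\Lambda(B)\ge\lmin(B)-2$.

\begin{lemma}[Gaussian replacement]\label{lem:lind}
Let $X(e_1,\dots,e_n)$ be a symmetric matrix of order at most $2p$ that is affine in each argument. Let $D_t$ be $X$ minus its value with argument $t$ set to zero. Let $\tilde e_1,\dots,\tilde e_n$ be independent standard Gaussian vectors, independent of the errors. Suppose that $\E\|D_t\|^3\le d_t$ whenever each argument is either $e_s$ or $\tilde e_s$, and that $(\log p)^2\sum_td_t\to0$. If $\lmin(X(\tilde e))-c_T\inprob0$ for nonrandom $c_T$, then $\lmin(X(e))-c_T\inprob0$.
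\end{lemma}

\begin{proof}
Choose $b\ge1$ with $b/\log p\to\infty$ and $b^2\sum_td_t\to0$. The function $\Phi(X)=-b^{-1}\log\tr e^{-bX}$ differs from $\lmin(X)$ by at most $\log(2p)/b\to0$. By Duhamel's formula and H\"older's inequality for Schatten norms, the $j$th derivative of $\tr e^{-bX}$ in a direction $D$ is at most $(b\|D\|)^j\tr e^{-bX}$ in absolute value. Hence the $j$th derivative of $\Phi$ is bounded by $6b^{j-1}\|D\|^j$ for $j\le3$. With $\phi(x)=1-e^{-x^2}$, the third derivative of $\phi(\Phi-c_T)$ is bounded by $Cb^2\|D\|^3$.

Replace the arguments one at a time. At step $t$, expand to second order in $D_t$, which is linear in argument $t$ with coefficients independent of that argument. The terms of order at most two have the same expectation under $e_t$ and $\tilde e_t$. In total, $\E\phi(\Phi(X)-c_T)$ changes by at most $Cb^2\sum_td_t\to0$. This expectation tends to zero exactly when $\Phi(X)-c_T\inprob0$.
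\end{proof}

\begin{lemma}[smallest eigenvalue]\label{lem:edge}
For every nonrandom sequence of symmetric matrices $B$,
\[
\lmin(B+N)-\Lambda(B)\inprob0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a Wishart matrix.} For $X=B+N$, the increment in Lemma \ref{lem:lind} is $D_t=(\chi_te_t'+e_t\chi_t')/\sqrt{pq}$, where $\chi_t=\sum_{s\ne t}P_{st}e_s$ is independent of $e_t$. We have $\E\|e_t\|^4\le\kappa p^2$. Since $\sum_sP_{st}^2=P_{tt}$, we also have $\E\|\chi_t\|^4\le\kappa p^2P_{tt}^2$. These bounds persist when some errors are replaced by Gaussian ones. We may thus take
\[
\sum_td_t\le\frac{Cp^3}{(pq)^{3/2}}\sum_tP_{tt}^{3/2}\le C\sqrt{\ell p^3/q}.
\]
By Assumption \ref{a:dim} and Lemma \ref{lem:lind}, it suffices to treat Gaussian errors. In that case \eqref{eq:net} gives
\begin{equation}\label{eq:diag}
\|E'(\diag P)E-qI\|=O_p(\sqrt{pq\ell}+p\ell)=o_p(\sqrt{pq}).
\end{equation}
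Also $E'PE=G'G$ for a standard Gaussian $G\in\R^{q\times p}$, and $\|G'G/q-I\|\inprob0$ by \eqref{eq:net}. It remains to study
\[
X=B+(G'G-qI)/\sqrt{pq}.
\]
By rotation invariance we may assume that $B=\diag(b_1,\dots,b_p)$.

\emph{Step 2: lower bound.} Since $x^2-q\ge2\sqrt q(x-\sqrt q)$,
\[
\lmin(X)\ge\min_{\|u\|=1}\Bigl\{u'Bu+\frac2{\sqrt p}(\|Gu\|-\sqrt q)\Bigr\}.
\]
Let $\omega$ be the maximizer defining $\Lambda(B)$. Completing the square shows that the comparison variable from \eqref{eq:gordon} satisfies
\[
\frac2{\sqrt p}(\|\mathsf g\|-\sqrt q)+\min_{\|u\|=1}\Bigl\{u'Bu+\frac{2\mathsf h'u}{\sqrt p}\Bigr\}
\ge o_p(1)+\omega-\frac1p\mathsf h'(B-\omega I)^{-1}\mathsf h.
\]
The last two terms together have mean $\Lambda(B)$ and, by \eqref{eq:foc}, variance $2/p$. Hence $\lmin(X)\ge\Lambda(B)-o_p(1)$.

\emph{Step 3: upper bound.} Fix $\epsilon>0$, put $\lambda=\Lambda(B)+\epsilon$, and let
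\[
\mathcal E=\{X\succeq(\lambda+\epsilon)I,\ \|G\|^2\le2q\}.
\]
It suffices to show that $\Prob(\mathcal E)\to0$. Let $G_j$ be column $j$ of $G$, let $G_{(j)}$ hold the other columns, and let $X_{(j)}$ be $X$ without row and column $j$. On $\mathcal E$, the matrices $K=(X-\lambda I)^{-1}$ and $K_{(j)}=(X_{(j)}-\lambda I)^{-1}$ are positive definite with norm at most $1/\epsilon$. The Schur complement formula gives
\[
\frac1{K_{jj}}=b_j-\lambda+\frac{\|G_j\|^2-q}{\sqrt{pq}}-G_j'C_jG_j,\qquad
C_j=\frac{G_{(j)}K_{(j)}G_{(j)}'}{pq}.
\]
The event $\mathcal E_j=\{X_{(j)}\succeq(\lambda+\epsilon)I,\ \|G_{(j)}\|^2\le2q\}$ contains $\mathcal E$. Both $\mathcal E_j$ and $C_j$ are determined by $G_{(j)}$. On $\mathcal E_j$ we have $\|C_j\|\le2/(p\epsilon)$ and $\|C_j\|_F^2\le4/(p\epsilon^2)$. Apply \eqref{eq:hw} conditionally on $G_{(j)}$ and take a union bound. Apart from a subset of probability at most $4pe^{-c_\epsilon p}$, with $c_\epsilon>0$, we have on $\mathcal E$
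\[
\bigl|\|G_j\|^2-q\bigr|/\sqrt{pq}+|G_j'C_jG_j-\tr C_j|\le\epsilon/4\quad\text{for all }j.
\]
Eigenvalue interlacing gives $|\tr K-\tr K_{(j)}|\le1/\epsilon$. With $\bar K=p^{-1}\tr K$, it follows that on $\mathcal E$
\[
\max_j|\tr C_j-\bar K|\le\epsilon^{-1}\bigl(\|G'G/q-I\|+p^{-1}\bigr)=o_p(1).
\]
Put $\tilde\omega=\lambda+\bar K-\epsilon/2$. On $\mathcal E$, apart from a subset of vanishing probability, we obtain $0<1/K_{jj}\le b_j-\tilde\omega$ for every $j$. Then $\tilde\omega<\lmin(B)$ and $p^{-1}\tr(B-\tilde\omega I)^{-1}\le\bar K$, so
\[
\Lambda(B)\ge\tilde\omega-\bar K=\Lambda(B)+\epsilon/2.
\]
This is impossible, and therefore $\Prob(\mathcal E)\to0$.
\end{proof}

\begin{lemma}[remaining terms]\label{lem:sand}
There are nonrandom $\eta_T\to0$ such that, with probability tending to one, $\|\hat\Omega-I\|\le\eta_T$ and
\begin{equation}\label{eq:sand}
(1-\eta_T)\Gamma+N-\eta_TI\preceq H\preceq(1+\eta_T)\Gamma+N+\eta_TI.
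\end{equation}
\end{lemma}

\begin{proof}
We have $\hat\Omega=E'(I-P)E/(n-q)$. For Gaussian errors, \eqref{eq:net} gives $\|\hat\Omega-I\|=O_p(\sqrt{p/n})$. Otherwise $\E\|\hat\Omega-I\|_F^2\le(\kappa+2)p^2/(n-q)$, which tends to zero because $1/n\le\ell/q$.

Let $M=Z_A\Pi$. By Assumption \ref{a:design}, both $M'M/\sqrt{pq}$ and $M'P^\circ M/\sqrt{pq}$ lie between $(1-o(1))\Gamma$ and $(1+o(1))\Gamma$. Choose $U$ with $p$ orthonormal columns in the range of $P$ whose span contains the range of $M$. Put $\zeta=\|U'P^\circ E\|/(pq)^{1/4}$. For unit $\theta$,
\[
\frac{2|\theta'M'P^\circ E\theta|}{\sqrt{pq}}\le\frac{2\zeta\|M\theta\|}{(pq)^{1/4}}\le\zeta\Bigl(\frac{\|M\theta\|^2}{\sqrt{pq}}+1\Bigr).
\]
It remains to show that $\zeta\inprob0$. The matrix $P^\circ UU'P^\circ$ has rank at most $p$ and norm at most $1$. For Gaussian errors, \eqref{eq:net} thus gives $\zeta^2=O_p(\sqrt{p/q})$.

For other errors, apply Lemma \ref{lem:lind} to
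\[
X=(pq)^{-1/4}\begin{pmatrix}0&U'P^\circ E\\E'P^\circ U&0\end{pmatrix},\qquad \lmin(X)=-\zeta.
\]
If $U_t$ is row $t$ of $U$, then row $t$ of $P^\circ U$ is $(1-P_{tt})U_t$. Moreover $\|U_t\|^2\le P_{tt}\le\ell$ and $\sum_t\|U_t\|^2=p$. Hence we may take $\sum_td_t\le C\sqrt\ell\,p^{5/2}(pq)^{-3/4}\le C\sqrt{\ell p^3/q}$, as required.
\end{proof}

The next lemma is the main step. Comparing the criterion at the estimate with its value at $\theta_0$ would only give the constant $2$ in place of $1$.

\begin{lemma}[sharp training error]\label{lem:risk}
Let the model be correct and let $\hat\theta$ minimize $Q_A$. Then
\begin{equation}\label{eq:min}
nQ_A(\hat\theta)/\sqrt{pq}=\Lambda(\Gamma)+o_p(1),
\end{equation}
and, for every fixed $\alpha>0$,
\begin{equation}\label{eq:key}
(1-\alpha-\eta_T)\,\hat\theta'\Gamma\hat\theta\le\Lambda(\Gamma)-\Lambda(\alpha\Gamma)+o_p(1).
\end{equation}
Consequently $Q_0(\hat\theta)\le(1+o_p(1))\sqrt{pq}/n$.
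\end{lemma}

\begin{proof}
The eigenvalues $\gamma_j$ of $\Gamma$ are nonnegative, and the smallest is zero. Let $0<\alpha_1<\alpha_2$ and let $\omega<0$ be the maximizer defining $\Lambda(\alpha_2\Gamma)$. It is also admissible for $\alpha_1\Gamma$, so
\begin{equation}\label{eq:lip}
\begin{split}
0\le\Lambda(\alpha_2\Gamma)-\Lambda(\alpha_1\Gamma)
&\le\frac1p\sum_j\frac{(\alpha_2-\alpha_1)\gamma_j}{(\alpha_1\gamma_j-\omega)(\alpha_2\gamma_j-\omega)}\\
&\le\frac{\alpha_2-\alpha_1}{\alpha_1}\cdot\frac1p\sum_j\frac1{\alpha_2\gamma_j-\omega}
\le\frac{\alpha_2-\alpha_1}{\alpha_1}.
\end{split}
\end{equation}
The last step uses the Cauchy--Schwarz inequality and \eqref{eq:foc}.

Lemmas \ref{lem:edge} and \ref{lem:sand}, with \eqref{eq:lip}, give $\lmin(H)=\Lambda(\Gamma)+o_p(1)$. Here $-2\le\Lambda(\Gamma)\le0$. If $\tilde\theta$ is a unit eigenvector for $\lmin(H)$, the definition of $\hat\theta$ implies, when $\hat\Omega\succ0$,
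\[
\lmin(H)\le\hat\theta'H\hat\theta\le\lmin(H)\,\frac{\hat\theta'\hat\Omega\hat\theta}{\tilde\theta'\hat\Omega\tilde\theta}.
\]
Thus $\hat\theta'H\hat\theta=\Lambda(\Gamma)+o_p(1)$, and \eqref{eq:min} follows. By the left side of \eqref{eq:sand}, with probability tending to one,
\[
(1-\alpha-\eta_T)\,\hat\theta'\Gamma\hat\theta\le\hat\theta'H\hat\theta-\lmin(\alpha\Gamma+N)+\eta_T.
\]
Lemma \ref{lem:edge} now gives \eqref{eq:key}. For $\alpha<1$, \eqref{eq:key} and \eqref{eq:lip} yield $\hat\theta'\Gamma\hat\theta\le1/\alpha+o_p(1)$. Let $\alpha\uparrow1$ and recall that $\hat\theta'\Gamma\hat\theta=nQ_0(\hat\theta)/\sqrt{pq}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iv}]
Every training set has $n/T\to(r-k)/r$. Lemmas \ref{lem:valid} and \ref{lem:risk} give $\Qv1\le\{r/(r-k)+o_p(1)\}\tau$. Since $Q_0^{(2)}\ge\Delta$ everywhere, Lemma \ref{lem:valid} gives $\Qv2\ge(1-o_p(1))\Delta-o_p(\tau)$. As $\liminf\Delta/\tau>r/(r-k)$, we conclude that $\Prob(\Qv1<\Qv2)\to1$.
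\end{proof}

\section{OPTIMALITY AND COMPARISON WITH IN-SAMPLE SELECTION}

\subsection{Setting}

We compare selection rules on two regressions of the same size. They share the outcome and $q$ instruments, and each has its own $p-1$ regressors. The errors of all $2p-1$ variables are i.i.d.\ $N(0,I)$, and $p\to\infty$ with $p/q\to0$. Fix any sequence of designs with $\Sigma=I$, $\ell\to0$ and $\|Z_F'Z_F/|F|-I\|\to0$ for each fold. For every $r$, an example is given by rescaled indicators of $q=o(T)$ groups assigned cyclically.

For $a>0$, let $\mathcal C_T(a)$ be the set of $q\times(2p-1)$ reduced-form matrices under which one of the two models is correct and the other has misspecification at least $a\sqrt{pq}/T$. The \emph{worst-case error} of a rule is its largest probability of selecting the wrong model over $\mathcal C_T(a)$. \emph{In-sample comparison} selects the model with the smaller minimum of \eqref{eq:ivcrit} on the full sample. Any penalty that depends only on $(p,q,T)$ cancels from this comparison.

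\subsection{Results}

\begin{theorem}\label{thm:exact}
In this setting the following hold.
\begin{enumerate}
\item[(a)] If $a<1$, the worst-case error of every rule is at least $(1-a)/2-o(1)$.
\item[(b)] The worst-case error of $(k,r)$-CV tends to $0$ if $a>r/(r-k)$ and to $1$ if $a<r/(r-k)$.
\item[(c)] The worst-case error of in-sample comparison tends to $0$ if $a>2$ and to $1$ if $a<2$.
\end{enumerate}
\end{theorem}

For each $a>1$, therefore, $(1,r)$-CV is uniformly consistent once $r>a/(a-1)$. Two-fold CV has the same threshold as in-sample comparison, and $(1,r)$-CV has a strictly smaller one for every $r\ge3$.

\subsection*{Proof of Theorem \ref{thm:exact}}

\begin{proof}[Proof of (a)]
Let $\Pi$ be the full reduced-form matrix. The least squares estimate of $\sqrt T\,\Pi$ is sufficient. It has the form $\Xi=\sqrt T\,\Pi+G_0$, with $G_0$ standard Gaussian. Fix $\bar a\in(a,1)$ and put $\nu=\bar a\sqrt{p/q}$ and $h=\nu/(1+\nu)$.

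Under prior $i$, draw $\theta$ uniformly from the unit vectors supported on the $p$ coordinates of model $i$. Set $\sqrt T\,\Pi=\sqrt\nu\,G(I-\theta\theta')$, with $G$ an independent standard Gaussian matrix. Then $\Pi\theta=0$, so model $i$ is correct. Given $\theta$, the submatrix of $\sqrt T\,\Pi$ for the other model has i.i.d.\ centered Gaussian rows with covariance $\nu\diag(1-\theta_y^2,1,\dots,1)$, where the outcome coordinate satisfies $\theta_y\inprob0$. By \eqref{eq:net}, that model's misspecification is $(1+o_p(1))\nu q/T=(1+o_p(1))\bar a\sqrt{pq}/T$. Both priors thus give $\mathcal C_T(a)$ probability tending to one.

Let $\Prob_i$ be the law of $\Xi$ under prior $i$. Given $\theta$, its rows are i.i.d.\ $N(0,(1+\nu)(I-h\theta\theta'))$. Let $\Prob_0$ be the law with i.i.d.\ $N(0,(1+\nu)I)$ rows, and let $L_i=d\Prob_i/d\Prob_0$. For independent prior draws $\theta,\vartheta$, Gaussian integration gives
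\[
\E_0L_i^2=\E\{1-h^2(\theta'\vartheta)^2\}^{-q/2}\le\E\exp\{\bar a^2p(\theta'\vartheta)^2/2\}\le(1-\bar a^2)^{-1/2}.
\]
The first inequality uses $-\log(1-x)\le x/(1-x)$ and $h^2/(1-h^2)\le\nu^2$. The second holds because the even moments of $\sqrt p\,\theta'\vartheta$ are at most those of $N(0,1)$.

The ratios $L_1$ and $L_2$ are the same function of the columns belonging to the respective models. Under $\Prob_0$ they are therefore i.i.d.\ given the outcome column. Jensen's inequality, followed by H\"older's inequality with $\E_0L_1=1$, gives
\[
\E_0\sqrt{L_1L_2}\ge\bigl(\E_0\sqrt{L_1}\bigr)^2\ge1/\E_0L_1^2\ge\sqrt{1-\bar a^2}.
\]
The total variation distance between $\Prob_1$ and $\Prob_2$ is at most $\{1-(\E_0\sqrt{L_1L_2})^2\}^{1/2}\le\bar a$. The two error probabilities of any rule thus sum to at least $1-\bar a$, and its worst-case error is at least $(1-\bar a)/2-o(1)$. Let $\bar a\downarrow a$.
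\end{proof}

\begin{proof}[Proof of (b) and (c)]
Every sequence in $\mathcal C_T(a)$ satisfies Assumptions \ref{a:err} and \ref{a:design}, and both models meet the conditions of Assumption \ref{a:dim}. Convergence along every sequence implies uniform convergence, so Theorem \ref{thm:iv} proves the first half of (b).

For the first half of (c), take $A=\{1,\dots,T\}$ and measure the criteria in units of $\tau=\sqrt{pq}/T$. By \eqref{eq:min}, the correct model's minimum is at most $o_p(1)$. The rival has $\Gamma\succeq aI$, and $\lmin(N)\inprob\Lambda(0)=-2$. By Lemma \ref{lem:sand}, its minimum is at least $a-2-o_p(1)$. The correct model therefore wins if $a>2$.

For the failures, fix $\gamma>a$ and a unit vector $\theta_0$ with $\gamma(1-\theta_{0y}^2)=a$. Choose reduced forms for the two models with
\[
\Pi^{(1)\prime}\Pi^{(1)}=\tau\gamma(I-\theta_0\theta_0'),\qquad\Pi^{(2)\prime}\Pi^{(2)}=\tau aI.
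\]
The outcome columns have the same length, so after a rotation of $\R^q$ they coincide. This gives a member of $\mathcal C_T(a)$. For any sequence $b_T\to b>0$, the definition of $\Lambda$ gives
\begin{equation}\label{eq:spike}
\Lambda\bigl(b_T(I-\theta_0\theta_0')\bigr)\to\sup_{\omega<0}\Bigl\{\omega-\frac1{b-\omega}\Bigr\}
=\begin{cases}b-2,&b\le1,\\-1/b,&b\ge1.\end{cases}
\end{equation}
Indeed, the zero eigenvalue contributes $1/(p\omega)$, which is negative and vanishes for each fixed $\omega$.

If $a<2$, take $\gamma>\max\{2,1/(2-a)\}$. By \eqref{eq:min} and \eqref{eq:spike}, the correct model's in-sample minimum tends to $-1/\gamma$. By Lemmas \ref{lem:edge} and \ref{lem:sand}, the rival's minimum tends to $a-2<-1/\gamma$. This completes (c).

If $a<r/(r-k)$, take $\gamma\in(a,r/(r-k))$, so that $b=\gamma(r-k)/r<1$. Apply \eqref{eq:key} on a training set with $\alpha\in(1,1/b)$. By \eqref{eq:spike}, its right side tends to $(1-\alpha)b$. Dividing by the negative coefficient on the left gives $\hat\theta'\Gamma\hat\theta\ge b-o_p(1)$, that is, $Q_0^{(1)}(\hat\theta^{(1)}_S)\ge(\gamma-o_p(1))\tau$. The rival has $Q_0^{(2)}\equiv a\tau$. By Lemma \ref{lem:valid}, it has the smaller CV score with probability tending to one. This completes (b).
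\end{proof}

\begin{remark}[the ordinary criterion]
Parts (b) and (c) remain true with $P$ in place of $P^\circ$, that is, for ordinary continuously updated GMM. The factor two is therefore not caused by the jackknife. To see this, subtract the common constant $q/n$ from both criteria. The matrix $H$ becomes $(Y_A'PY_A-q\hat\Omega)/\sqrt{pq}$. It still satisfies \eqref{eq:sand}, by \eqref{eq:diag} and the bounds $\|U'E\|=O_p(\sqrt p)$ and $q\|\hat\Omega-I\|=O_p(q\sqrt{p/n})=o_p(\sqrt{pq})$. Lemma \ref{lem:valid} also persists, since $\varepsilon'P\varepsilon-q\,\varepsilon'(I-P)\varepsilon/(n-q)=O_p(\sqrt q)$. The proofs use nothing else about the criterion.
\end{remark}

\begin{remark}[optimality of the general rate]
The proof of (a) applies unchanged when $v_t$ is $\Pi$ plus a standard Gaussian matrix and $f^{(i)}(v_t,\theta)$ is the submatrix for model $i$ times $\theta$. These models satisfy Assumption \ref{a:growing} when $\|\Pi\|\le1$, which has prior probability tending to one if $\sqrt{pq}=o(T)$. Hence, for models of equal size, the order $\rho_T$ in Theorem \ref{thm:general}(b) cannot be improved by any rule when $p\to\infty$, $p(\log T)^2\le q$ and $\sqrt{pq}=o(T)$.
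\end{remark}

\section{CONCLUSION}

Cross-validation of a jackknifed GMM criterion selects the correct model under vanishing misspecification and growing dimension, with no identification condition. For homoskedastic IV regressions of equal size, its worst-case threshold approaches the best possible value $\sqrt{pq}/T$ as the number of folds grows. In-sample comparison needs twice that value.

The exact constants are proved only for linear models with independent homoskedastic errors and $1\ll p\ll q\ll T$. For nonlinear models we obtain a rate, and for dependent data we treat only fixed models. The constants under heteroskedasticity, and when $p$ is proportional to $q$, remain open.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. \emph{Econometrica} 67, 543--563.

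Andrews, D. W. K. and B. Lu (2001). Consistent model and moment selection procedures for GMM estimation with application to dynamic panel data models. \emph{Journal of Econometrics} 101, 123--164.

Baik, J., G. Ben Arous, and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33, 1643--1697.

Bakhitov, E. (2026). Penalized GMM framework for inference on functionals of nonparametric instrumental variable estimators. arXiv:2603.29889.

Bandeira, A. S., G. Cipolloni, D. Schr\"oder, and R. van Handel (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.

Blanchard, G. and J.-B. Fermanian (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

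Caner, M. and A. B. Kock (2018). High dimensional linear GMM. arXiv:1811.08779.

Capitaine, M., C. Donati-Martin, D. F\'eral, and M. F\'evrier (2011). Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices. \emph{Electronic Journal of Probability} 16, 1750--1792.

Chao, J. C., J. A. Hausman, W. K. Newey, N. R. Swanson, and T. Woutersen (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. \emph{Journal of Econometrics} 178, 15--21.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Annals of Probability} 34, 2061--2076.

Duarte, M., L. Magnolfi, M. S{\o}lvsten, and C. Sullivan (2024). Testing firm conduct. \emph{Quantitative Economics} 15, 571--606.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Mathematics} 1317, 84--106.

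Hall, A. R. and D. Pelletier (2011). Nonnested testing in models estimated via generalized method of moments. \emph{Econometric Theory} 27, 443--456.

Hansen, L. P., J. Heaton, and A. Yaron (1996). Finite-sample properties of some alternative GMM estimators. \emph{Journal of Business \& Economic Statistics} 14, 262--280.

Hausman, J. A., W. K. Newey, T. Woutersen, J. C. Chao, and N. R. Swanson (2012). Instrumental variable estimation with heteroskedasticity and many instruments. \emph{Quantitative Economics} 3, 211--255.

Komiyama, J. and H. Shimao (2018). Cross validation based model selection via generalized method of moments. arXiv:1807.06993.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{American Journal of Mathematics} 121, 453--486.

Newey, W. K. and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77, 687--719.

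Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} 41, 1204--1231.

Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Annals of Statistics} 46, 2416--2451.

Rivers, D. and Q. Vuong (2002). Model selection tests for nonlinear dynamic models. \emph{Econometrics Journal} 5, 1--39.

Shao, J. (1993). Linear model selection by cross-validation. \emph{Journal of the American Statistical Association} 88, 486--494.

Thrampoulidis, C., S. Oymak, and B. Hassibi (2015). Regularized linear regression: A precise analysis of the estimation error. \emph{Proceedings of Machine Learning Research} 40, 1683--1709.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. \emph{Annals of Statistics} 35, 2450--2473.

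\endgroup
\end{document}
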